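# The tangency graphs of pairwise intersecting disks, with applications to maximum b-matchings and diameter graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of the maximum-distance b-matching problem in the plane asks for pairwise intersecting disks, and an optimal b-matching uses only tangent pairs. We determine which graphs of tangent pairs can occur. If no disk touches two others at the same point, they are exactly the graphs that embed in the projective plane so that the odd cycles are the one-sided cycles. This holds for every smooth, strictly convex norm, and we also describe the graphs that arise without the restriction on touching points. We show that the same projective condition characterizes the graphs that have a straight-line drawing with no two edges in convex position, and (among graphs with an edge) the diameter graphs of finite sets in Euclidean 3-space. As a consequence, every strongly involutive self-dual polyhedral graph has a metric embedding, as conjectured by Montejano, Pauli, Raggi and Roldán-Pensado.

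*Keywords:* The b-matching problem; Tangency graphs; Diameter graphs; Projective quadrangulations

## 1. Introduction

All graphs in this paper are finite and simple. Let $V$ be a finite set of nodes, represented by distinct points $p_v$ of a normed plane, and let $b=(b_v: v\in V)$ be a positive integer vector. For an edge $e=uv$ of the complete graph on $V$, put $c_e=\|p_u-p_v\|$. Write $x(\delta(v))$ for the sum of the components of $x$ over the edges at $v$. The fractional maximum b-matching problem is

$$\text{Maximize }\sum_e c_ex_e\quad\text{s.t.}\quad x(\delta(v))\le b_v\ \ \forall v\in V,\qquad x\ge 0, \tag{1}$$

and its dual is

$$\text{Minimize }\sum_v b_vz_v\quad\text{s.t.}\quad z_u+z_v\ge\|p_u-p_v\|\ \ \forall u\ne v,\qquad z\ge0. \tag{2}$$

The constraints of (2) say that the closed disks with centers $p_v$ and radii $z_v$ intersect pairwise. Call a pair $uv$ *tight* if its constraint holds with equality. For a strictly convex norm and positive radii, this means that the two disks have exactly one common point. The tight pairs then form the *tangency graph* of the family. We call the family *simple* if no disk touches two others at the same point.

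Tamir and Mitchell [18] proved that, in the Euclidean plane, problem (1) has an integer optimal solution whenever $\sum b_v$ is even. Two edges with four distinct endpoints are in *convex position* if they are opposite sides of a convex quadrilateral. The proof in [18] rests on two facts: an optimal solution uses no two such edges, and any two node-disjoint odd polygons contain such a pair. Thus two disjoint odd cycles cannot occur among the optimal edges. This leaves open which graphs can occur. For disks with disjoint interiors, the corresponding question is answered by Koebe's theorem [10]: the tangency graphs are the planar graphs.

Our question is related to three extremal problems, each with the answer $2n-2$. Grünbaum [7] conjectured this bound for the number of digons in a simple arrangement of $n$ pairwise intersecting pseudocircles. Agarwal et al. [2] proved a linear bound, and Ackerman et al. [1] proved the exact bound for circles. Kupitz conjectured the same bound for geometric graphs with no two edges in convex position. It was established by Katchalski and Last [9] and Valtr [19], and Pinchasi [15] gave a short proof. Finally, Vázsonyi conjectured it for the *diameter graph* of $n$ points in $R^3$, whose edges are the pairs at maximum distance. This was proved by Grünbaum [6], Heppes [8] and Straszewicz [16].

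More is known about diameter graphs. Dol'nikov [5] showed that any two of their odd cycles meet, and Swanepoel [17] embedded them in the projective plane. Kupitz, Martini and Perles [11] described the extremal point sets by means of ball polytopes. Montejano et al. [13] conjectured that every strongly involutive self-dual polyhedral graph can be realized by such a set, and found numerical realizations with up to 14 nodes.

These results restrict the graphs that can occur. We prove the converse: the necessary topological condition is sufficient, and all these geometric settings give the same class of graphs.

Section 2 introduces the condition, a *parity embedding* in the projective plane, and shows that it is necessary in the planar settings. The ideas in that section are largely known. Section 3 contains the main new result, which realizes every nonbipartite quadrangulation of the projective plane both by disks and by diameters. The proof splits one node at a time. This operation is familiar from rigidity theory [20]; here it must also preserve the inequalities on all nonadjacent pairs. Section 4 gives the characterization and its consequences. In Section 5 we return to (1) and show that it can reproduce any feasible weighted perfect b-matching problem on a graph of the class.

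## 2. Tight pairs and the projective plane

### 2.1. Parity embeddings

Regard the projective plane as the sphere with antipodal points identified. An embedding of a graph $H$ lifts to a centrally symmetric graph $\tilde H$ on the sphere, with two copies of each node and each edge. It is a *parity embedding* if the nodes of $\tilde H$ can be colored black and white so that adjacent nodes, and also antipodal nodes, have different colors. Coloring along a spanning forest shows that this is equivalent to the following: a cycle of $H$ is one-sided if and only if its length is odd. For example, a planar bipartite graph drawn inside a small disk is parity embedded.

The *rotation* at a node $v$ is the cyclic order of its neighbors, read counterclockwise around the white copy of $v$. The antipodal map reverses orientation, so the counterclockwise order around the black copy is the reverse one.

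A *quadrangulation* is a graph embedded in the projective plane so that every face is an open disk bounded by a closed walk of length four. If such a walk repeated a node, the whole graph would be a path, which is impossible. Hence faces are bounded by 4-cycles, and all degrees are at least two.

**Lemma 1.** *Every nonbipartite quadrangulation is parity embedded. A parity embedded graph with $n\ge2$ nodes has at most $2n-2$ edges, with equality if and only if it is a nonbipartite quadrangulation.*

**Proof.** The lift of a quadrangulation is connected and has even faces, so it is bipartite. If the antipodal map preserved its color classes, the quadrangulation would be bipartite. This proves the first statement.

The lift of a parity embedded graph is a simple bipartite plane graph with $2n$ nodes. It has at most $4n-4$ edges, with equality if and only if it is connected and all its faces are quadrilaterals. The antipodal map has no fixed point, so it maps no closed quadrilateral to itself. Also, a connected lift implies that there is a one-sided, hence odd, cycle. The second statement follows. □

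**Lemma 2.** *Every graph with a parity embedding is a subgraph of a nonbipartite quadrangulation.*

**Proof.** Add arcs whose ends are nodes, without crossings, until every face is an open disk. Subdivide each new arc into three or four edges, whichever extends the coloring of the lift. We obtain a connected, simple, parity embedded graph with a one-sided cycle.

Each face is now bounded by a walk $w_1,\dots,w_{2k}$ with $k\ge2$. Inside it, draw a new cycle $y_1,\dots,y_{2k}$, the edges $w_iy_i$, and a new node joined to $y_1,y_3,\dots,y_{2k-1}$. The resulting graph is simple, and all its faces are quadrilaterals. □

Let $v_1,a,v_2,b$ be a face of a quadrangulation. Suppose that $v_1$ and $v_2$ are not adjacent and have no common neighbor other than $a$ and $b$. Collapsing the face, so that $v_1$ and $v_2$ become one node, gives a smaller quadrangulation. We call this a *face contraction*. It preserves the coloring of the lift. The next lemma is due to Negami and Nakamoto [14]; we include a proof.

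**Lemma 3.** *Every nonbipartite quadrangulation $Q$ other than $K_4$ admits a face contraction.*

**Proof.** Every 4-cycle is two-sided, and therefore bounds a unique disk. Call the cycle *separating* if there is a node in the interior of this disk.

Suppose that $F=(v_1,a,v_2,b)$ is a face, and that $c$ is a third common neighbor of $v_1$ and $v_2$. Let $\Delta$ be the disk bounded by $v_1av_2c$. Either $b$ is inside $\Delta$, or $\Delta\cup F$ is a disk bounded by $v_1bv_2c$ with $a$ inside it. Thus one of these two 4-cycles is separating.

*Case I: there is a separating 4-cycle.* Choose one whose disk $D$ has the fewest interior nodes. Let $v_1$ be an interior node and $(v_1,a,v_2,b)$ a face at $v_1$. The subgraph drawn in $D$ is bipartite and contains all edges at $v_1$. Hence $v_1$ and $v_2$ are not adjacent.

Suppose that they have a third common neighbor $c$. The edge $v_2c$ lies in $D$. This is clear if one of its ends is interior. Otherwise its ends belong to different classes of the bipartition, so they are consecutive on the boundary 4-cycle. We therefore obtain a separating 4-cycle in $D$ through $v_1$, and it has fewer interior nodes. This contradiction shows that the face can be contracted.

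*Case II: there is no separating 4-cycle.* A face can then be contracted unless both of its pairs of opposite nodes are adjacent. In that event its nodes span a $K_4$. Each of the three 4-cycles of this $K_4$ bounds a disk with no interior node. The disk has no chord either, since a triangle is one-sided. These three faces cover both sides of all six edges, so $Q=K_4$. □

### 2.2. The normed planar problem

Add a line at infinity to the plane. The *external segment* of an edge $uu'$ is the projective line through $p_u$ and $p_{u'}$, with the open segment between them removed. It consists of two closed rays and one point at infinity.

**Lemma 4.** *Let the norm be strictly convex, let $z$ be feasible for (2), and let $uu'$ and $vv'$ be tight.*

(i) *If $p_{u'}-p_u$ and $p_{v'}-p_v$ have the same direction, then $p_{v'}-p_u$ and $p_{u'}-p_v$ are nonnegative multiples of that direction, of lengths $z_u+z_{v'}$ and $z_v+z_{u'}$.*

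(ii) *If the two external segments meet at a point other than a common endpoint, then the two edges lie on one line.*

**Proof.** We write $u$ for $p_u$, and similarly for the other nodes. Let $Z=z_u+z_{u'}+z_v+z_{v'}$. In (i),

$$Z=\|(u'-u)+(v'-v)\|\le\|v'-u\|+\|u'-v\|\le Z.$$

Equality holds throughout, and the assertion follows from strict convexity. This also proves (ii) for a meeting point at infinity.

Now suppose that $y$ lies on the ray from $u$ away from $u'$, and on the ray from $v$ away from $v'$. Then

$$\begin{aligned}\|y-u'\|+\|y-v'\|&=\|y-u\|+\|y-v\|+Z\\&\ge(\|y-u\|+\|u-v'\|)+(\|y-v\|+\|v-u'\|)\\&\ge\|y-v'\|+\|y-u'\|.\end{aligned}$$

Hence $u$ is on the segment $yv'$ and $v$ is on the segment $yu'$. Unless $y=u=v$, all four nodes are collinear. □

By (i), a family of pairwise intersecting disks with positive radii is simple if and only if no line contains two tight pairs.

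**Lemma 5.** *Let the norm be strictly convex and let $z$ be feasible for (2). If the edges of $H$ are tight and no line contains two of them, then $H$ has a parity embedding.*

**Proof.** Draw each edge as its external segment, and put the isolated nodes anywhere off the drawing. By Lemma 4 this is an embedding. Each edge crosses the line at infinity once, so a cycle is one-sided exactly when its length is odd. □

Any two one-sided cycles meet, so Lemma 5 explains the absence of disjoint odd cycles found in [18]. The lemma applies to any simple family of disks. Indeed, the larger of two distinct concentric disks is tangent to no member of the family, so the nonisolated nodes have distinct centers.

### 2.3. The problem for circles

For Euclidean circles we count internal as well as external tangencies. A family of circles is *simple* if no circle is tangent to two others at the same point. The doubling on the sphere in the next proof follows the idea of [1].

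**Lemma 6.** *The tangency graph of a simple family of pairwise intersecting circles has a parity embedding.*

**Proof.** Project the circles stereographically onto the unit sphere. Each circle bounds two caps, $D$ and $D^*$, with antipodal centers. Let $\rho(D)$ be the radius of $D$, and let $d$ denote spherical distance, identifying a cap with its center. The boundaries of any two caps meet, so

$$d(D,E)\ge\rho(E)-\rho(D).$$

For $D\ne E$, equality means that $D\subset E$ and the boundaries are tangent. We then write $D<E$. Each tangent pair of circles gives two relations, $D<E$ and $E^*<D^*$. Draw each relation as the shortest arc between the centers. The two arcs of one tangency are antipodal and disjoint.

Suppose that the arcs of $D<E$ and $D'<E'$ come from different tangencies and share a point $y$. Then

$$d(D,E')+d(D',E)\le d(D,E)+d(D',E')=\rho(E)-\rho(D)+\rho(E')-\rho(D')\le d(D,E')+d(D',E).$$

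Equality holds throughout. Consequently the cap $K$ with center $y$ and radius $\rho(D)+d(D,y)$ contains $D$ and $D'$, and is contained in $E$ and $E'$.

If $K\ne D$ and $K\ne E'$, then $D<E'$. The point where these two caps touch is the only point of the boundary of $K$ in $D$, and also the only one on the boundary of $E'$. Both given tangencies therefore occur at this point, along the tangent line of $K$. This contradicts simplicity. The case $K\ne D'$, $K\ne E$ is symmetric. Hence $K=D=D'$ or $K=E=E'$.

Thus the arcs meet only at common endpoints, and no cap is the smaller one in one relation and the larger one in another. Color the smaller caps white and the larger ones black. Isolated nodes can be placed freely. □

## 3. Realizing a quadrangulation

### 3.1. Two geometric models

We treat two models together. In both, a node is represented by a point $\xi\in R^3$, which has a *position* $p$. Each pair of points has a *slack* $s(\xi,\xi')$. Where the positions differ, $s$ is continuously differentiable, and $\ell(\xi,\xi')$ denotes its gradient with respect to $\xi$.

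*Model I.* Fix a smooth, strictly convex norm on the plane. Let $\xi=(p,z)$ with $z>0$, and

$$s(\xi,\xi')=z+z'-\|p-p'\|,\qquad \ell(\xi,\xi')=(g(p'-p),1).$$

Here $g(q)$ is the gradient of the norm at $q$. It is the unique vector of dual norm one with $\langle g(q),q\rangle=\|q\|$. The map $g$ is an odd, orientation preserving homeomorphism from the circle of directions onto the dual unit circle, which is strictly convex.

*Model II.* Let $\xi=p\in R^3$ and, with the Euclidean norm,

$$s(\xi,\xi')=1-|p-p'|,\qquad \ell(\xi,\xi')=(p'-p)/|p'-p|.$$

In both models $s(\xi,\xi)>0$. We abbreviate $s(\xi_u,\xi_v)$ and $\ell(\xi_u,\xi_v)$ to $s(u,v)$ and $\ell(u,v)$. A *realization* of a nonbipartite quadrangulation $Q$ is a choice of points $\xi_v$ with the following properties.

(R1) The positions are distinct.

(R2) $s(u,v)=0$ if $uv$ is an edge, and $s(u,v)>0$ otherwise.

(R3) For each $v$, the vectors $\ell(v,w)$, with $w$ adjacent to $v$, are pairwise linearly independent. Moreover, $\det(\ell(v,w_1),\ell(v,w_2),\ell(v,w_3))>0$ whenever $w_1,w_2,w_3$ occur in this cyclic order in the rotation at $v$.

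In Model I, (R3) says that the edges leave $p_v$ in distinct directions, whose counterclockwise order is the rotation. Apart from the equations in (R2), all the conditions are open.

**Lemma 7.** *At a realization of $Q$, the gradients of the slacks of the edges, as functions of all the points, are linearly independent. Consequently, any sufficiently small vector $\sigma$ of edge slacks is attained by a nearby configuration, which depends continuously on $\sigma$.*

**Proof.** Consider a nontrivial linear dependence. Let the edges with nonzero coefficients form a subgraph with $k$ nodes. At each of these nodes $v$, the corresponding vectors $\ell(v,w)$ are dependent. By (R3) there are at least four of them. The subgraph therefore has at least $2k$ edges, contrary to Lemma 1. The second statement follows from the implicit function theorem. □

### 3.2. The realization theorem

**Theorem 8.** *Every nonbipartite quadrangulation of the projective plane has a realization in Model I, for every smooth, strictly convex norm, and a realization in Model II.*

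**Proof.** We first record how the rotations behave around a face. Take the copy of a face $(v_1,a,v_2,b)$ in which $v_1$ and $v_2$ are white. Name $a$ and $b$ so that $v_1,b,v_2,a$ is the counterclockwise order around this copy. Since $a$ and $b$ are black, the rotations have the form

$$v_1:(a,A,b),\qquad v_2:(b,B,a),\qquad a:(\dots,v_2,v_1,\dots),\qquad b:(\dots,v_1,v_2,\dots), \tag{3}$$

where $A$ and $B$ are possibly empty sequences of nodes. The proof is by induction on the number of nodes.

**Claim 1.** *$K_4$ has a realization in both models.*

*Proof.* Label the nodes so that the rotation at $0$ is $(1,2,3)$. Apply (3) with $v_1=0$, $b=1$, $a=2$ and $v_2=3$. The rotations at $1,2,3$ are then $(0,3,2)$, $(0,1,3)$ and $(0,2,1)$. Thus each node, followed by its rotation, is an even permutation of $(0,1,2,3)$. In Model II, a positively oriented regular tetrahedron with unit edges is a realization.

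In Model I, take a counterclockwise triangle $p_1p_2p_3$, and solve $z_i+z_j=\|p_i-p_j\|$. The three radii are positive by strict convexity. Let $p_0$ minimize

$$\varphi(p)=\max_{i=1,2,3}\,(\|p-p_i\|-z_i),$$

and put $z_0=\varphi(p_0)$. A point with $\varphi(p)\le0$ would lie on all three sides of the triangle, so $z_0>0$.

By optimality, the origin is in the convex hull of the vectors $g(p_i-p_0)$, taken over the indices that attain the maximum. No two of these vectors are opposite, since otherwise $p_0$ would lie on a side and $z_0$ would be zero. Hence all three indices attain the maximum, and the three vectors lie in no closed half-plane through the origin. The same is then true of the vectors $p_i-p_0$, so $p_0$ is inside the triangle. All six slacks vanish, and the counterclockwise orders are the four rotations listed above. □

Now let $Q\ne K_4$. By Lemma 3 we can contract a face $(v_1,a,v_2,b)$, named as in (3). We obtain a nonbipartite quadrangulation $Q'$ with a new node $v$, whose rotation is $(a,A,b,B)$. In the rotations at $a$ and $b$, the consecutive pair $v_1,v_2$ is replaced by $v$.

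Let $\xi$ be a realization of $Q'$. Put $\ell_w=\ell(v,w)$ and

$$\eta=\ell_b\times\ell_a\ne0.$$

Since $\langle\ell_w,\eta\rangle=\det(\ell_a,\ell_w,\ell_b)$, property (R3) gives

$$\langle\ell_w,\eta\rangle>0\ \ \text{for } w\in A,\qquad \langle\ell_w,\eta\rangle<0\ \ \text{for } w\in B. \tag{4}$$

We will separate $v_2$ from $v_1$ in the direction $\eta$.

**Claim 2.** *For small $t>0$ there are points $\xi_u(t)$, for the nodes $u$ of $Q$, that satisfy* (R2). *As $t\to0$ they converge to the corresponding points of $\xi$, and*

$$\xi_{v_2}(t)-\xi_{v_1}(t)=t\eta+o(t). \tag{5}$$

*Proof.* Let $y=(y_u)$ be a configuration for $Q'$ near $\xi$. Consider the following equations for an additional point $Y$ near $\xi_v$:

$$s(Y,y_a)=s(y_v,y_a),\qquad s(Y,y_b)=s(y_v,y_b),\qquad \langle\eta,Y-y_v\rangle=t\langle\eta,\eta\rangle. \tag{6}$$

The vectors $\ell_a,\ell_b,\eta$ are independent. Hence (6) has a locally unique, continuously differentiable solution $Y(y,t)$. Uniqueness gives $Y(y,0)=y_v$, and differentiation gives $\partial Y/\partial t=\eta$ at $(\xi,0)$.

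For each edge $e$ of $Q'$, define

$$F_e(y,t)=\begin{cases}s(Y(y,t),y_w)&\text{if } e=vw \text{ with } w\in B,\\ s(y_u,y_w)&\text{for every other edge } e=uw.\end{cases}$$

For $t=0$, this is the vector of edge slacks of $Q'$. By Lemma 7 its derivative with respect to $y$ is surjective at $\xi$. There is therefore a continuous curve $y(t)$ with $y(0)=\xi$ and $F(y(t),t)=0$.

Represent $v_1$ by $y_v(t)$, $v_2$ by $Y(y(t),t)$, and every other node $u$ by $y_u(t)$. The difference in (5) equals $Y(y(t),t)-Y(y(t),0)$, so (5) follows from the continuity of $\partial Y/\partial t$. The edges $v_2a$ and $v_2b$ have slack zero by (6). All other edges of $Q$ have slack zero because $F=0$.

There are three kinds of nonadjacent pairs in $Q$. Those that come from nonadjacent pairs of $Q'$ keep a positive slack by continuity. So does the pair $v_1v_2$, since $s(\xi_v,\xi_v)>0$. The remaining pairs are $v_2w$ with $w\in A$, and $v_1w$ with $w\in B$. For $w$ in $A$ or $B$, (5) gives

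$$s(v_2,w)-s(v_1,w)=t\langle\ell_w,\eta\rangle+o(t).$$

If $w\in A$, then $s(v_1,w)=0$, and (4) yields $s(v_2,w)>0$. If $w\in B$, then $s(v_2,w)=0$, and (4) yields $s(v_1,w)>0$. □

**Claim 3.** *For small $t>0$ these points also satisfy* (R1) *and* (R3).

*Proof.* By continuity, we need only check the conditions that involve both $v_1$ and $v_2$. By (3), it suffices to show that

$$\det(\ell(a,v_2),\ell(a,v_1),\ell(a,c))>0 \tag{7}$$

for every other neighbor $c$ of $a$, together with the corresponding inequality at $b$. Such a neighbor exists, since $a$ has degree at least two in $Q'$. So (7) also gives the pairwise independence, and shows that $v_1$ and $v_2$ have distinct positions. Interchanging $a$ with $b$ and $v_1$ with $v_2$ preserves (3) and (5), because it changes the sign of $\eta$. Thus it is enough to prove (7).

*Model I.* Write $\ell_a=(\alpha,1)$ and $\ell_b=(\beta,1)$, where $\alpha\ne\beta$. The first two coordinates of $\eta$ form the vector $h=(\beta_2-\alpha_2,\ \alpha_1-\beta_1)$. Put $q=p_v-p_a$. By (5),

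$$\det\big(p_{v_1}(t)-p_a(t),\ p_{v_2}(t)-p_a(t)\big)=t\det(q,h)+o(t)=t\langle q,\alpha-\beta\rangle+o(t).$$

Since $\alpha=g(-q)$, we have $\langle q,\alpha\rangle=-\|q\|<\langle q,\beta\rangle$. The determinant is therefore negative. Seen from $a$, the direction of $v_2$ is slightly clockwise from that of $v_1$. Both directions converge to that of $v$, which differs from the direction of $c$. This proves (7).

*Model II.* Put $q=p_v-p_a$, $r=p_b-p_a$ and $m=p_c-p_a$. Then $\eta=(r-q)\times(-q)=q\times r$. By (5), the determinant in (7) equals

$$t\det(\eta,q,m)+o(t)=t\big(\langle r,m\rangle-\langle q,r\rangle\langle q,m\rangle\big)+o(t).$$

From $|q|=|r-q|=1$ we get $\langle q,r\rangle=|r|^2/2$. From $|m|=1$ and $|r-m|\le1$ we get $\langle r,m\rangle\ge|r|^2/2$. The coefficient of $t$ is thus at least $\frac12|r|^2(1-\langle q,m\rangle)$. This is positive, since $r\ne0$ and $q\ne m$. □

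Claims 2 and 3 give a realization of $Q$, and the induction is complete. □

## 4. The characterization

We will use the following result of Swanepoel [17]: the bipartite double cover of a diameter graph in $R^3$ has a centrally symmetric drawing on the sphere, without crossings, in which the two copies of each node are antipodal. In our terms, every such graph has a parity embedding.

**Theorem 9.** *Fix a smooth, strictly convex norm on the plane. For a graph $H$ with at least one edge, the following statements are equivalent.*

(a) *$H$ has a parity embedding in the projective plane.*

(b) *$H$ is the tangency graph of a simple family of pairwise intersecting disks of this norm.*

(c) *$H$ is the tangency graph of a simple family of pairwise intersecting Euclidean circles.*

(d) *$H$ has a straight-line drawing with no three nodes collinear and no two edges in convex position.*

(e) *$H$ is the diameter graph of a finite set in Euclidean 3-space.*

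**Proof.** Assume (a). By Lemma 2, $H$ is a subgraph of a nonbipartite quadrangulation $Q$. Realize $Q$ by Theorem 8. Using Lemma 7, give the edges of $Q$ outside $H$ a small positive slack, while the edges of $H$ keep slack zero. Then discard the nodes outside $H$. In Model II this gives (e). In Model I it gives (b), and the family is simple by (R3).

For (c) we use the Euclidean norm, and we must check that no disk contains another. Suppose that $|p_u-p_w|\le z_w-z_u$ for two distinct nodes in the realization of $Q$. Every neighbor $y$ of $w$ then satisfies

$$z_w+z_y=|p_w-p_y|\le|p_w-p_u|+|p_u-p_y|\le z_w+z_y.$$

Hence $p_u$ lies on the segment $p_wp_y$ for every such $y$. This contradicts (R3), since $w$ has at least two neighbors. Therefore $|p_u-p_w|>|z_u-z_w|$ for all distinct $u,w$, and these inequalities survive the perturbation. Two of the circles are thus tangent if their slack is zero, and cross otherwise.

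Conversely, (b), (c) and (e) imply (a), by Lemma 5, Lemma 6 and Swanepoel's theorem.

It remains to consider (d). When no three nodes are collinear, two edges without a common node are in convex position exactly when their external segments meet. So a drawing as in (d) gives a parity embedding, as in the proof of Lemma 5. If (b) holds, then by Lemma 4 the external segments of edges without a common node are disjoint compact sets. They remain disjoint when the centers are moved slightly into general position, which gives (d). □

Lemma 1 now identifies the extremal graphs.

**Corollary 10.** *In each of the settings* (b)–(e), *the graphs with $n\ge4$ nodes and $2n-2$ edges are exactly the nonbipartite quadrangulations of the projective plane. Every planar bipartite graph with at least one edge occurs in all four settings.*

**Example 11.** The Grötzsch graph is a nonbipartite quadrangulation with 11 nodes (see [21]). It is therefore both a tangency graph and a diameter graph, although it is triangle-free and 4-chromatic. On the other hand, $K_{3,3}$ has no parity embedding, since its lift would consist of two copies of $K_{3,3}$. Hence the absence of two disjoint odd cycles is not sufficient, even when every subgraph satisfies the edge bound of Lemma 1.

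**Remark 12.** The graphs in (a) are also the graphs that can be drawn in the plane as generalized thrackles. This follows from Lovász, Pach and Szegedy [12] in the bipartite case, and from Cairns and Nikolayevsky [4] otherwise.

We next remove the assumption of simplicity from (b). To *thicken* an edge $uu'$, add two disjoint, possibly empty, sets $L$ and $R$ of new nodes, and join every node of $L\cup\{u\}$ to every node of $R\cup\{u'\}$.

**Theorem 13.** *Fix a smooth, strictly convex norm on the plane. A graph with at least one edge is the tangency graph of a family of distinct, pairwise intersecting disks with positive radii if and only if it arises from a graph with a parity embedding by thickening edges of that graph, each at most once.*

**Proof.** Given such a family, orient each line that contains a tight pair. By Lemma 4(i), the tight pairs on this line form a complete bipartite graph, and they all touch at one point $y$. The disks in each of the two classes are nested.

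Let $w$ be a disk of one class other than its smallest disk $u$. The boundary of $w$ meets $u$ only at $y$. A disk tangent to $w$ must meet $u$, so it touches $w$ at $y$ and belongs to the other class. Now delete all such disks $w$, for all the lines. The remaining family is simple, and the original graph is a thickening of its tangency graph. Lemma 5 gives the required embedding.

Conversely, start from a simple family given by Theorem 9. To thicken an edge $uu'$ with touching point $y$, add enlarged copies of $u$ and $u'$, obtained by homotheties with center $y$. The family remains pairwise intersecting, and the copies on opposite sides are tangent.

Suppose that an enlarged copy $w$ of $u$ is tangent to a disk $w'$. The disk $w'$ is an original disk $v$ or an enlarged copy of one. Since $u\cap v$ is nonempty, the common point of $w$ and $w'$ lies in $u\cap v$. It is also on the boundary of $w$, so it is $y$. By simplicity, $v=u'$, and $w'$ is either $u'$ or one of the copies added for this edge. Thus no other tangencies are created. □

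Finally, let $G$ be a 3-connected planar graph, and let $\tau$ be an isomorphism from $G$ to its dual, viewed as a map from nodes to faces. The pair $(G,\tau)$ is *strongly involutive* if $v\notin\tau(v)$ for all $v$, and $u\in\tau(v)$ holds exactly when $v\in\tau(u)$. The structure of these graphs is studied in [3]. A *metric embedding* is an injective map of the nodes into $R^3$ whose image has diameter one, and which puts $u$ and $v$ at distance one whenever $u\in\tau(v)$. Its existence was conjectured in [13], where such embeddings are used to construct Reuleaux polyhedra.

**Corollary 14.** *Every strongly involutive self-dual 3-connected planar graph has a metric embedding. It can be chosen so that only the pairs with $u\in\tau(v)$ are at distance one.*

**Proof.** Let $H$ be the graph of these pairs. The node-face incidence graph of $G$ divides the sphere into quadrilaterals, one for each edge of $G$. The map that interchanges each $v$ with $\tau(v)$ is an involution of this cell complex, and it exchanges the two color classes.

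The involution fixes no node. It maps no edge to itself, since $v\notin\tau(v)$. It maps no quadrilateral to itself either, since a color-exchanging involution of a 4-cycle reverses an edge. It therefore extends to an involution of the sphere without fixed points. The quotient is a parity embedding of $H$, and Theorem 9(e) applies. □

## 5. The maximum b-matching problem

The *support graph* of an instance of (1) has node set $V$, and its edges are those that have a positive value in some optimal solution. The instance is *nondegenerate* if no line contains two edges of its support graph. This holds, in particular, if no three points are collinear. A *fractional perfect b-matching* of a graph $H$ is a vector $x\ge0$, supported on the edges of $H$, with $x(\delta(v))=b_v$ for all $v$.

**Theorem 15.** *Fix a smooth, strictly convex norm on the plane.*

(i) *The support graph of a nondegenerate instance of (1) has a parity embedding.*

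(ii) *Let $H$ have a parity embedding. Let $b$ be a positive integer vector for which the set $P$ of fractional perfect b-matchings of $H$ is nonempty, and let $w$ be any real vector of edge weights. Then the nodes of $H$ can be placed in the plane so that the instance is nondegenerate, and the optimal solutions of (1) are exactly the maximizers of $\sum w_ex_e$ over $P$. If $P$ contains an integer vector, the placement can be chosen so that the same holds for the two integer problems.*

*In particular, a graph without isolated nodes is the support graph of a nondegenerate instance if and only if it has a parity embedding.*

**Proof.** By complementary slackness, all edges of the support graph are tight for any optimal solution of (2). Hence (i) follows from Lemma 5.

For (ii), realize a nonbipartite quadrangulation $Q$ containing $H$ in Model I. By (R3) and Lemma 4(i), no two edges of $Q$ are collinear, and this property is preserved by small perturbations. Using Lemma 7, give the edges of $Q$ outside $H$ a small fixed slack $\gamma>0$, and give each edge $e$ of $H$ the slack $-\varepsilon w_e$. Discard the nodes outside $H$. Every feasible solution of (1) satisfies

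$$\sum_e c_ex_e=\sum_v z_v\,x(\delta(v))-\sum_e s(e)\,x_e .$$

For $\varepsilon=0$, this is at most $\sum z_vb_v$, with equality exactly when $x\in P$. The feasible polytope has finitely many extreme points, $P$ is one of its faces, and the distances depend continuously on $\varepsilon$. Hence all optimal solutions belong to $P$ when $\varepsilon>0$ is small. On $P$ the objective equals

$$\sum_v z_vb_v+\varepsilon\sum_e w_ex_e,$$

which proves the assertion. The same argument applies to the finite set of integer solutions.

For the last statement, let $b_v$ be the degree of $v$ in $H$ and let $w=0$. The vector with value one on every edge of $H$ is then optimal, so the support graph is $H$. □

**Remark 16.** Suppose that $H$ has a parity embedding and a perfect matching, and take $b_v=1$ and $w=0$. The radii constructed above are optimal for (2). By Theorem 23 of [18], they form a core allocation of the roommates game. The two-person coalitions that receive exactly their value are the edges of $H$.

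**Remark 17.** The proof of Theorem 8 chooses each splitting parameter sufficiently small with respect to the preceding ones. It establishes existence, but gives no polynomial bound on the precision required. We leave open whether such a bound holds, and whether the space of realizations of a given quadrangulation is connected.
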